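# Mask Avalanches and the Limits of Predicting Hard-ReLU Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Two training runs that differ in one example can disagree on whether a ReLU unit is active. We prove that in high dimension this disagreement starts an avalanche. For stochastic gradient descent (SGD) with step size $\eta\asymp1/d$ on $n\asymp d$ Gaussian inputs of dimension $d$, skipping one example can change the trained predictor by a constant. Automatic differentiation predicts a change of order $d^{-1/2}$. The effect occurs for a positive fraction of the examples, at any fixed depth. Consequently, no polynomial of degree $o(n)$ predicts retraining on a random subset with vanishing error. For shallow networks we find the exact limit. The overlap of two runs solves an equation with a one-parameter family of solutions, and the first mask disagreement selects among them. This gives a sharp threshold at perturbation radius $\eta$. Above it, the response does not depend on the size of a vanishing perturbation. For full-batch gradient descent, $N$ steps turn a perturbation of size $\epsilon\gg1/d$ into one of size $\epsilon^{2^{-N}}$, with matching upper and lower bounds.

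## 1 Introduction

Suppose we have trained a ReLU network and want to know what the same run would have produced from a nearby initialization, or with one example left out. How small must the change be for a derivative to give the answer? Hyperparameter optimization, data attribution and data deletion all rely on predictions of this kind (Maclaurin et al., 2015; Koh and Liang, 2017; Ilyas and Engstrom, 2025; Gunn, 2026).

Li, Zhou and Yan (2026) study a training path with a fixed, finite set of separated activation crossings. A perturbation proportional to the step size $\eta$ can move a crossing by one step. The resulting correction to automatic differentiation (AD) has order $\eta$, and they compute it. They leave open what happens when the number of crossings grows.

We let the input dimension and the number of examples grow together, and find a different behavior. When two runs disagree on a mask, one takes a step that the other does not. That step is nearly orthogonal to their existing difference. It moves them further apart and makes the next disagreement more likely. AD holds the masks fixed and misses this feedback. The table summarizes the outcome for a shallow network.

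| Change to the run | AD prediction | Actual change in the weights |
|---|---|---|
| SGD, radius $\epsilon\ll\eta$ | $O(\epsilon)$ | AD prediction $+\,O(\epsilon^2)$ |
| SGD, radius $\epsilon=\zeta\eta$ | $O(\eta)$ | order $1$, with an explicit probability |
| SGD, radius $\eta\ll\epsilon\ll1$ | $O(\epsilon)$ | order $1$, with one limit for all such $\epsilon$ |
| SGD, one active example skipped | $O(d^{-1/2})$ | order $1$ |
| $N$ full-batch steps, $1/d\ll\epsilon\ll1$ | $O(\epsilon)$ | order $\epsilon^{2^{-N}}$ |

Theorem 1 proves the growth bound for a single unit inside an arbitrary network. Theorem 2 applies it to deep networks and rules out every low-degree predictor of retraining. Theorem 3 gives the exact shallow limit. Corollary 4 shows that, above the threshold, a derivative does no better than a coin at choosing between two proposals on a fixed validation set. Section 6 treats repeated examples and full-batch training.

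## 2 From one mask flip to a different network

**A square-root term separates the runs.** Consider one ReLU unit under logistic loss. Let two runs have unit weight vectors a small distance $\delta$ apart. A Gaussian input falls between their activation boundaries with probability about $\delta/\pi$. We call this a *flip*. At a flip the output is near zero, so one run takes a step of squared length about $\eta^2d/4$ and the other stays put. With $\eta=\gamma/d$ and time $t=\eta k$, this suggests
$$
\frac{\mathrm d}{\mathrm dt}\delta^2\approx\frac{\gamma}{4\pi}\delta .
$$
Both $\delta=0$ and $\delta=\gamma(t-t_0)_+/(8\pi)$ solve this equation. The calculation is only a guide. Theorem 3 proves it and identifies $t_0$.

**Data and training.** Examples $(x_k,y_k)$ are independent and identically distributed, with $x_k\sim N(0,I_d)$ and $y_k\in\{\pm1\}$. The loss is $\ell(f,y)=\log(1+e^{-yf})$, and $\ell'$ is its derivative in $f$. Write $\sigma$ for ReLU. For fixed $\gamma,T>0$, one-pass SGD is
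$$
\theta_{k+1}=\theta_k-\eta\nabla_\theta\ell(f_{\theta_k}(x_k),y_k),\qquad \eta=\gamma/d,\qquad 0\le k<n=\lfloor T/\eta\rfloor. \tag{1}
$$
This scaling keeps $\eta|x_k|^2$ of order one. Compared runs share their examples and their order. A prime marks the second run.

**Two models.** In both, the first-layer matrix $W\in\mathbb R^{m\times d}$ has rows $w_j$, and $m$ is fixed.

- The *deep model* is a fully connected ReLU network of any fixed depth and hidden widths. Its parameters are $\theta=(W,\beta)$, where $\beta$ holds the biases and later weights. All are trained, and the law of $y$ given $x$ is arbitrary. The initial $\beta_0$ is fixed. We assume that the first unit is *live*: at some value $h_*$ of $Wx$, its preactivation is zero, every other preactivation is nonzero, and the output has nonzero derivative with respect to its activation.
- The *shallow model* is $f_W(x)=\sum_ja_j\sigma(w_j\cdot x)$ with fixed $a_j\ne0$. The label follows a fixed conditional law given $u=Ux$, where $U$ has a fixed number of orthonormal rows.

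The initialization $W_0$ and a direction $V$, with rows $v_j$, are deterministic. We assume that the Gram matrix of the rows of $(U,W_0,V)$ converges as $d\to\infty$. Its limiting blocks for $(U,W_0)$ and $(U,w_1,v_1)$ must be positive definite. In the deep model, omit $U$. Independent $N(0,1/d)$ entries satisfy these conditions almost surely. A *proposal of radius $\epsilon$* starts from $W_0+\epsilon V$.

**Notation.** The Euclidean and Frobenius norms are $|\cdot|$. The predicted probability is $p_\theta=1/(1+e^{-f_\theta})$, and $\|p\|$ is its $L^2$ norm over a fresh input. Constants $c,C>0$ do not depend on $d$ and may change between lines. "With high probability" means with probability tending to one. We write $Y=\Theta_P(r)$ if $Y/r$ and $r/Y$ are both bounded in probability.

## 3 Growth of the avalanche

The weights of a first-layer unit always move along the current input. In two runs they satisfy
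$$
w(k+1)=w(k)-\eta g(k)x_k,\qquad w'(k+1)=w'(k)-\eta g'(k)x_k. \tag{2}
$$
In this section the inputs need not be Gaussian, and the scalars $g,g'$ are arbitrary. Let $(\mathcal F_k)$ be a filtration for which the weights at step $k$ are $\mathcal F_k$-measurable and $(x_k,g(k),g'(k))$ is $\mathcal F_{k+1}$-measurable. Let
$$
A(k)=|w(k)\wedge w'(k)|
$$
be the area spanned by the two weight vectors.

Fix $K\ge1$. A step is an *effective flip* if one of $g(k),g'(k)$ is zero and the other has modulus at least $1/K$. We allow minibatches of size $B$, applied one example at a time, and use two conditions.

- **(H1)** For every unit vector $v$, $\mathbb E[(v\cdot x_k)^4\mid\mathcal F_k]\le K$. Also $\mathbb P(|x_k|^2<d/K\mid\mathcal F_k)\le K/d^2$.
- **(H2)** Given $\mathcal F_k$, step $k$ is an effective flip with probability at least $A(B\lfloor k/B\rfloor)/K$.

**Theorem 1 (Mask avalanche).** *There are $c,C>0$, depending only on $K$, with the following property. Suppose (H1) and (H2) hold before a stopping time $\tau$. Let $|w(0)|,|w'(0)|\ge1/K$, $\eta\le K/d$ and $CB\log d\le L\le Kd$. Then*
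$$
\mathbb P\bigl(L\le\tau,\ A(L)<c\,\eta^2dL\ \big|\ \mathcal F_0\bigr)\le e^{-cLA(0)}+\frac{C}{\eta\sqrt d\,L}+\frac Cd. \tag{3}
$$

The initial separation affects the probability of an avalanche, but not the lower bound on its size. When $\eta\asymp1/d$ and $L\asymp d$, any initial area much larger than $1/d$ grows to a constant.

**Why later steps cannot repair a flip.** One update can cancel only the part of a difference that lies along $x_k$. That part is about a $1/d$ fraction of its squared length. Over $O(d)$ steps, a constant fraction of every flip therefore survives, whatever the rest of the network does. After $N$ flips the area is at least $c\eta\sqrt{dN}$, and (H2) turns this area into a flip rate. Appendix A gives the proof.

**Scope.** The conditions restrict neither width nor depth. For example, consider a bias-free two-layer network of any width with isotropic log-concave inputs. Such inputs have bounded fourth moments in each direction and satisfy $\mathbb P(|x|\le c\sqrt d)\le e^{-c\sqrt d}$ (Paouris, 2012). Two halfspaces through the origin disagree with probability at least $c$ times their angle (Balcan and Long, 2013). Suppose both labels have conditional probability bounded below. Then (H1) and (H2) hold while, in both runs, the unit's input weight stays bounded and its output weight stays away from zero.

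## 4 Can a simple rule predict retraining?

For $s\in\{0,1\}^n$, let $F(s)$ be the predictor $p_{\theta_n}$ obtained by skipping the examples with $s_k=0$. A linear datamodel approximates $F$ by a polynomial of degree one in $s$. Higher-order influence expansions use higher degrees. We let the coefficients depend arbitrarily on the dataset and the test input.

**Theorem 2 (No low-degree prediction of retraining).** *Consider (1), either in the shallow model with any $T$, or in the deep model with $T\le T_0$ for a constant $T_0>0$ independent of $d$. There is $c>0$ such that each of the following holds with high probability.*

*(a) A proposal with $\epsilon\to0$ and $\epsilon/\eta\to\infty$ satisfies $\|p_{\theta'_n}-p_{\theta_n}\|\ge c$.*

*(b) For at least $cn$ of the examples, skipping that example alone gives $\|p_{\theta'_n}-p_{\theta_n}\|\ge c$.*

*(c) Every polynomial $P$ of degree at most $cn$ satisfies $\mathbb E_s\|F(s)-P(s)\|^2\ge c$, where $s$ is uniform on $\{0,1\}^n$.*

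*The parameter changes predicted by AD are $O_P(\epsilon)$ for a proposal and $O_P(d^{-1/2})$ for a given skipped example.*

*If the shallow model instead uses an activation with bounded first and second derivatives, then for each $D\ge1$ the best polynomial of degree $D$ has expected squared error at most $C/D$.*

For a smooth shallow network, any fixed accuracy is thus reached at a degree independent of $n$. For ReLU, a constant amount of variance lies in interactions among $\Omega(n)$ examples at once. Appendix B proves the theorem.

## 5 An exact classification by radius

We now work in the shallow model. With $h=Wx$, the update is $W\mapsto W-\eta gx^\top$, where
$$
g_j=b_j\mathbf 1\{h_j>0\},\qquad b_j=a_j\,\ell'\Bigl(\sum_ia_i\sigma(h_i),\,y\Bigr).
$$
Write $W=MU+Z$ with $ZU^\top=0$, and put $S=ZZ^\top$. A single run has the classical limit (Saad and Solla, 1995)
$$
\dot M=-\mathbb E[gu^\top],\qquad \dot S=-HS-SH^\top+\gamma\,\mathbb E[gg^\top],\qquad H=\mathbb E[gz^\top]S^{-1}. \tag{4}
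$$
Here $h=Mu+z$, and $z\sim N(0,S)$ is independent of $(u,y)$.

The overlap of two runs is $R=ZZ'^\top$. Its equation is
$$
\dot R=-HR-RH^\top+\gamma\,\Phi_t(R),\qquad R(0)=S(0),\qquad \Phi_t(R)=\mathbb E[gg'^\top]. \tag{5}
$$
In $\Phi_t$ the runs share $(u,y)$, while $z,z'$ have covariance $S(t)$ and cross-covariance $R$. We consider only solutions for which this joint covariance is positive semidefinite. The distance between the two copies of unit $j$ is
$$
\delta_j=\sqrt{2(S-R)_{jj}}.
$$
One solution is $R=S$. The *departure time* of a solution is $\inf\{t:R(t)\ne S(t)\}$.

Let $V_k$ be the AD derivative of $W_k$ in direction $V$. Appendix C shows that the Gram matrix of $(W_k,V_k)$ has a deterministic limit. Evaluating at that limit, define the positive function
$$
\lambda(t)=\frac1\pi\sum_{j=1}^m\frac{|w_j\wedge v_j|}{|w_j|^2}.
$$

**Theorem 3 (Limit of two nearby runs).** *Fix any $T>0$.*

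*(a) For each $t_0\in[0,T)$, equation (5) has exactly one solution $R^{t_0}$ with departure time $t_0$. It has $\delta_j(t)>0$ for every $j$ and every $t>t_0$. As $t\downarrow t_0$,*
$$
\delta_j(t)\sim\gamma\kappa_j\,(t-t_0),\qquad \kappa_j=\frac{\mathbb E[b_j^2\mid h_j=0]}{2\pi|w_j|}\bigg|_{t_0}. \tag{6}
$$

*(b) Suppose the second run skips example $k$, where $\eta k\to t_0<T$. Conditionally on that example activating some unit, the overlap converges to $R^{t_0}$, uniformly on $[0,T]$ in probability.*

*(c) For a proposal with $\epsilon\to0$ and $\epsilon/\eta\to\zeta\in[0,\infty]$, the overlap converges in law to $R^{t_*}$, where*
$$
\mathbb P(t_*>t)=\exp\Bigl(-\zeta\int_0^t\lambda(r)\,\mathrm dr\Bigr),\qquad 0<t\le T. \tag{7}
$$
*Here $R^{t_*}=S$ if $t_*\ge T$. Until the first flip, $|W'_k-W_k-\epsilon V_k|=O_P(\epsilon^2)$ uniformly in $k$. If $\zeta=0$, no flip occurs with high probability.*

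The critical radius $\zeta\eta$ has the same form as in Li, Zhou and Yan (2026). Here the response at that radius has order one, and $\zeta$ affects only when it begins.

**Why the departing solution is unique.** Near a departure at time $0$, equation (5) has Lipschitz constant $(1+o(1))/t$. Two departing solutions differ by $O(t^2)$, and this rate is too small to sustain such a difference.

**Corollary 4 (The preferred proposal is a coin toss).** *Let $\epsilon\to0$ and $\epsilon/\eta\to\infty$. Draw a fixed number of fresh validation examples. Let $Y_d$ be the validation loss after training from $W_0+\epsilon V$, minus that after training from $W_0-\epsilon V$. Let $\Omega_d$ list the validation labels and the inner products of the validation inputs with the rows of $U,W_0,V,W_n,V_n$.*

*Then $(Y_d,\Omega_d)$ converges in law to $(Y,\Omega)$. The variable $Y$ is not almost surely zero, and its conditional law given $\Omega$ is symmetric.*

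The AD derivative of the validation loss is a function of $\Omega_d$. So is the prediction of population gradient flow, whose weights stay in the span of the rows of $U,W_0,V$. In the limit, neither carries information about the sign of a nonzero loss difference.

## 6 Reusing the training data

Avalanches also occur over several epochs.

**Proposition 5 (Sampling with replacement).** *In the shallow model, fix $\alpha>0$ and draw a dataset of $\lceil\alpha d\rceil$ examples. Let each step of (1) use a uniformly chosen example from it. For any $T$, a proposal with $\epsilon\to0$ and $\epsilon/\eta\to\infty$ satisfies $|W'_n-W_n|\ge c$ with high probability.*

Full-batch gradient descent has no fresh examples after its first step. In the shallow model it is
$$
W_{k+1}=W_k-\frac\eta n\sum_{i=1}^ng(W_kx_i,y_i)\,x_i^\top. \tag{8}
$$
Now $\eta>0$ is any fixed step size, and $n/d\to\alpha\in(0,\infty)$.

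**Theorem 6 (Each full-batch step takes a square root).** *Fix $N\ge1$ and run (8) for $N$ steps.*

*(a) If $\epsilon\to0$ and $\epsilon d\to\infty$, a proposal of radius $\epsilon$ gives*
$$
|W'_N-W_N|=\Theta_P\bigl(\epsilon^{2^{-N}}\bigr).
$$

*(b) Remove the first example from the sum in (8). Conditionally on that example activating some unit at initialization,*
$$
|W'_N-W_N|=\Theta_P\bigl(d^{-2^{-N}}\bigr).
$$

*The corresponding AD predictions are $O_P(\epsilon)$ and $O_P(d^{-1/2})$.*

A separation $\delta$ flips about $n\delta$ masks. Each flip contributes an almost orthogonal vector of length about $\sqrt d/n$, so the next separation is about $\sqrt\delta$. Appendix D proves that reuse of the data does not cancel these contributions.

## 7 Related work

**Predicting finite changes to training.** Stewart and Anitescu (2010) show that differentiating a discretization can miss the effect of a discontinuity. Li, Zhou and Yan (2026) compute the finite response for ReLU training with a fixed event sequence. Our question and the comparison of two proposals come from their paper.

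Datamodels (Ilyas et al., 2022) predict retraining on subsets. Ilyas and Engstrom (2025) formulate the fixed-seed problem of Section 4 and obtain accurate predictions for smooth training procedures. Gunn (2026) predicts deletions under a stability assumption. Saunshi et al. (2023) introduced Fourier analysis of datamodels, which is the language of Theorem 2(c). We add a lower bound on the Fourier tail for an actual training algorithm.

**Instability of training.** Hardt et al. (2016) prove stability of SGD for smooth losses. The closest rigorous lower bound is due to Bassily et al. (2020). They construct a nonsmooth convex loss on which orthogonal updates amplify a change in one example. We prove such amplification for ordinary networks on random data, and find its threshold and limit.

Experiments show divergence after tiny changes to the weights (Summers and Dinneen, 2021; Kwok et al., 2025), and better reproducibility with smooth activations (Shamir et al., 2020). Kwok et al. also report that the divergence is not exponential. Our results prove one mechanism with these features. They do not show that it dominates in those experiments.

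**High-dimensional limits.** Equations of the form (4) are due to Saad and Solla (1995). Goldt et al. (2019) and Ben Arous et al. (2022) give rigorous limit theorems, and Straat and Biehl (2019) treat ReLU. Overlap equations for learners that share examples appear in ensemble learning (Miyoshi et al., 2005). A square-root growth law for the distance between two states appears in recurrent networks of binary neurons (van Vreeswijk and Sompolinsky, 1998). The idea of a finite prediction horizon for vanishing errors goes back to Lorenz (1969). Theorem 3 classifies the solutions of the training overlap equation and proves which one SGD selects.

## 8 Discussion and limitations

A bounded AD derivative does not indicate that ReLU training is stable. In the one-pass shallow model, the derivative describes perturbations smaller than $\eta\asymp1/d$. One example moves the weights by about $d^{-1/2}$, far outside that range.

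The constants depend on width and step size and can be small. For deep networks we verify (H2) only on an initial time interval. Theorem 6 fixes the number of steps, so it does not prove constant separation for full-batch training.

In Theorem 3 the two runs have the same limiting population risk. They differ on individual inputs, and Corollary 4 concerns a validation set of fixed size. Theorem 2 leaves room for low-degree rules that explain part of the variation, and does not address predictions averaged over training seeds.

## Reproducibility statement

The paper reports no experiments. Appendices A–D prove all numbered results and state the external results they use beyond standard probability.

## Guide to the appendix

| Question | Location |
|---|---|
| Why do flips accumulate? | Appendix A |
| How does this limit the prediction of retraining? | Appendix B |
| Which solution of the overlap equation is selected? | Appendix C |
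| What changes when data are reused? | Appendix D |

## A Proof of the avalanche bound

### A.1 The weights retain past updates

**Lemma 7.** *Let a fixed number of vectors follow updates of the form (2), with coefficient vector $\mathbf g(k)$ and Gram matrix $G(k)$. Assume (H1) before $\tau$. There are decreasing events $\mathcal G_k\in\mathcal F_k$, contained in $\{k\le\tau\}$, on which*
$$
G(k)\succeq c\Bigl(G(0)+\eta^2d\sum_{i<k}\mathbf g(i)\mathbf g(i)^\top\Bigr). \tag{9}
$$
*For $L\le Kd$ they satisfy $\mathbb P(L\le\tau,\ \mathcal G_L^c\mid\mathcal F_0)\le C/d$.*

*Proof.* For vectors $v$ and $x\ne0$ and a scalar $s$, Young's inequality gives
$$
|v-sx|^2\ge|v|^2-\frac{2(v\cdot x)^2}{|x|^2}+\frac{s^2|x|^2}2 .
$$
Let $\Pi_k$ project onto the span of the current vectors, and put $\rho_k=2K|\Pi_kx_k|^2/d$. Apply the inequality to each linear combination of those vectors. When $|x_k|^2\ge d/K$, it gives
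$$
G(k+1)\succeq(1-\rho_k)G(k)+\frac{\eta^2d}{2K}\,\mathbf g(k)\mathbf g(k)^\top. \tag{10}
$$

Let $\mathcal G_k$ require $k\le\tau$, $\sum_{i<k}\rho_i\le C_1$, and $|x_i|^2\ge d/K$, $\rho_i\le1/2$ for all $i<k$. On this event every product of factors $1-\rho_i$ is at least $e^{-2C_1}$. Iterating (10) proves (9).

Before $\tau$, (H1) gives $\mathbb E[\rho_i^2\mid\mathcal F_i]\le C/d^2$. By a union bound, the conditions on individual steps fail with probability at most $C/d$. The stopped sum of the $\rho_i$ has compensator at most $C$ and martingale variance at most $C/d$. For large $C_1$, Chebyshev's inequality completes the proof. ∎

### A.2 Proof of Theorem 1

Put $q=\eta\sqrt d$, and let $N(k)$ count effective flips before step $k$. For positive semidefinite $2\times2$ matrices,
$$
\det(P+P')\ge\det P+\operatorname{tr}(\operatorname{adj}(P)P').
$$
At an effective flip, $\mathbf g^\top\operatorname{adj}(G(0))\,\mathbf g\ge K^{-4}$. Since $A^2=\det G$, inequality (9) gives
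$$
A(k)^2\ge c\bigl(A(0)^2+q^2N(k)\bigr)\quad\text{on }\mathcal G_k. \tag{11}
$$

From the first $k$ at which $\mathcal G_k\cap\{k<\tau\}$ fails, count every step as a flip. This does not change $N(L)$ on $\mathcal G_L$. By (H2) and (11), each step is now counted with conditional probability at least
$$
\min\Bigl\{1,\ c\max\bigl(A(0),\,q\sqrt{N(B\lfloor k/B\rfloor)}\bigr)\Bigr\}.
$$
The first flip therefore occurs within $L/4$ steps, except with probability $e^{-cLA(0)}$.

Choose a small $c_1>0$, and let $J$ be the largest integer with $2^J\le c_1qL$. We may assume $J\ge1$, since otherwise (3) is trivial for large $C$. Note that $J\le C\log d$ and $q2^J\le c_1K^3$.

For $0\le i<J$, consider the stage in which the count rises from $4^i$ to $4^{i+1}$. After at most $B$ steps, the flip probability is at least $cq2^i$, which is at most one for small $c_1$. The total length of the stages is thus stochastically dominated by $BJ$ plus a sum of independent geometric variables. Stage $i$ contributes $3\cdot4^i$ variables with parameter $cq2^i$.

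This sum has mean at most $C2^J/q\le L/4$ and variance at most $CJ/q^2$. It exceeds $L/2$ with probability at most $CJ/(qL)^2\le C/(qL)$. Also $BJ\le L/4$. Outside the exceptional events, $N(L)\ge4^J\ge(c_1qL/2)^2$. Then (11) gives $A(L)\ge cq^2L$. ∎

## B Proof of Theorem 2

Gaussian inputs satisfy (H1). We first verify (H2) for the first unit, with $B=1$. Sections B.1 and B.3 also apply when examples are skipped.

### B.1 Keeping the parameters bounded

In the deep model, stop a run when $|\theta_k-\theta_0|>r_0$, where $r_0\le1$ is chosen below. Before then, the loss gradient with respect to $(Wx,\beta)$ is $O(1+|Wx|)$. Increments of $|\theta_k-\theta_0|^2$ therefore have conditional $L^2$ norm at most $C\eta$. Their total drift is at most $CT$, and their martingale part is uniformly $O_P(\sqrt\eta)$. For $T\le T_0=r_0^2/(2C)$, the run is not stopped with high probability.

In the shallow model, $g$ is bounded. Increments of $|W_k|^2$ have conditional $L^2$ norm at most $C\eta(1+|W_k|)$. The same argument, stopped at a large level depending on $T$, gives $\max_k|W_k|\le C$ with high probability. By Lemma 7, the row norms also stay bounded below. So do the areas $|w_i\wedge w_j|$ and $|w_i\wedge w'_j|$ for $i\ne j$.

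Let $\tau$ be the first time either run is stopped.

### B.2 The flip rate

Choose a subspace $E$ of dimension $3m$ containing the rows of $W,W',W_0$. Both networks depend only on the projection of $x$ onto $E$.

In the shallow model, the two masks differ on a fraction $\angle(w_1,w_1')/\pi$ of the unit ball of $E$. On that ball the outputs are bounded, so $|\ell'|\ge c$ for either label. This proves (H2).

In the deep model, put $x_*=W_0^\top(W_0W_0^\top)^{-1}h_*$. Let $\mathcal B$ be the ball of radius $r$ about $x_*$ in $E$. Choose $r$ small, and then $r_0$ much smaller. By liveness and continuity, all other masks of both networks are constant on $\mathcal B$. Their outputs are bounded there, and the first activation has coefficient of modulus at least $c$. Every disagreement of the first masks in $\mathcal B$ is therefore effective.

Write $x=x_*+sw_1/|w_1|+z$, with $z\perp w_1$ and $|z|\le r/2$. The two preactivations vanish at $s=s_0$ and $s=s_1(z)$, both in $[-r/2,r/2]$. The function $s_1$ is affine, and its gradient has norm $\tan\angle(w_1,w'_1)\ge cA$. Pairing $z$ with $-z$ gives
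$$
\int|s_1(z)-s_0|\,\mathrm dz\ge\int|\nabla s_1\cdot z|\,\mathrm dz\ge cA.
$$
The Gaussian density is bounded below on $\mathcal B$, so (H2) holds.

### B.3 From areas to predictions

Under the bounds of B.1, $|w_1\wedge w'_1|\ge c$ implies $\|p-p'\|\ge c'$.

Otherwise, identify $E$ with $\mathbb R^{3m}$ and take a convergent sequence of parameters along which $\|p-p'\|\to0$. The limiting networks are equal. But the first has a kink on the boundary of its first unit, and nothing can match or cancel that kink. In the shallow model, $w_1$ is parallel to no other row of either network. In the deep model, the only other kink in $\mathcal B$ has normal $w'_1$. This is a contradiction.

### B.4 Completing the proof

For (a), the initial area is at least $c\epsilon$. Apply Theorem 1 with $L=n$, and then B.3.

For (b), let $s=(1,\dots,1)$. For (c), let $s$ be uniform and reveal $s_k$ together with example $k$. Random skipping only halves the rate in (H2). Write $s^{(k)}$ for $s$ with bit $k$ changed. The runs for $s$ and $s^{(k)}$ agree before step $k$.

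Call $k\le n/2$ *useful* if example $k$, when used, has $|g_1|\ge c$ and squared distance at least $d/2$ from the line spanned by $w_1$. Before stopping, this has conditional probability at least $c$: restrict to the active part of the ball in B.2. Hence at least $cn$ indices are useful with high probability.

After a useful step, the two runs have area $\eta|g_1|\,|w_1\wedge x_k|\ge cd^{-1/2}$. Apply Theorem 1 from step $k+1$, followed by B.3. The probability that $k$ is useful but $\|F(s)-F(s^{(k)})\|<c$ tends to zero, uniformly in $k\le n/2$. By Markov's inequality there are $o_P(n)$ such indices. This proves (b).

For uniform $s$, it follows that with high probability over the dataset,
$$
\mathcal I:=\sum_k\mathbb E_s\|F(s)-F(s^{(k)})\|^2\ge cn.
$$
Expand $F$ in the Walsh basis, with $L^2$-valued coefficients $\widehat F(I)$ indexed by sets of examples. Parseval's identity gives (O'Donnell, 2014)
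$$
\mathcal I=4\sum_I|I|\,\|\widehat F(I)\|^2,\qquad\sum_I\|\widehat F(I)\|^2\le1.
$$
The least squared error at degree $D$ is $e_D=\sum_{|I|>D}\|\widehat F(I)\|^2$. Therefore
$$
\frac{\mathcal I/4-D}{n}\le e_D\le\frac{\mathcal I}{4D}. \tag{12}
$$
The lower bound proves (c).

For the AD statement, the second derivatives of the loss in $(Wx,\beta)$, with masks fixed, are $O(1+|Wx|^2)$ before stopping. Thus a tangent $\dot\theta=(\dot W,\dot\beta)$ satisfies
$$
|\dot\theta_{k+1}|^2\le|\dot\theta_k|^2+C\eta(1+\eta|x_k|^2)(1+|W_kx_k|^4)\bigl(|\dot W_kx_k|^2+|\dot\beta_k|^2\bigr).
$$
The right side has conditional mean at most $(1+C\eta)|\dot\theta_k|^2$. The tangent for an example's weight starts with size $O_P(\eta\sqrt d)=O_P(d^{-1/2})$. Both AD bounds follow.

For a smooth activation, $g$ is bounded and Lipschitz in $h$. Changing one bit creates a difference $\Delta$ with $\mathbb E|\Delta|^2\le C/d$. Each later step multiplies this mean by at most $1+C\eta$. Hence $\mathbb E\,\mathcal I\le C$, and the upper bound in (12) applies. ∎

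## C Proofs for the exact limit

### C.1 Limit equations

The shallow tangent obeys
$$
V_{k+1}=V_k-\eta J_kV_kx_kx_k^\top,\qquad (J_k)_{ij}=\ell''a_ia_j\mathbf 1\{h_i>0,\ h_j>0\}.
$$
Stack the fixed rows $U,W_0,V$, the tangent, and the weights of finitely many runs into a matrix $\Xi$. It is updated by $-\eta\,\mathbf gx^\top$, where $\mathbf g$ is a function of $(\xi,y)$, $\xi=\Xi x$, with at most linear growth. The increment of $G=\Xi\Xi^\top$ is
$$
-\eta(\mathbf g\xi^\top+\xi\mathbf g^\top)+\eta^2|x|^2\mathbf g\mathbf g^\top.
$$
By Appendix B and the supermartingale maximal inequality, $\max_k|\Xi_k|=O_P(1)$. While $\Xi$ is bounded, each increment has conditional $L^2$ norm $O(\eta)$, so the martingale part vanishes uniformly. Also $\eta|x|^2\to\gamma$ in every $L^p$. The paths of $G$ are therefore tight, and every limit solves
$$
\dot G=\mathbb E\bigl[-\mathbf g\xi^\top-\xi\mathbf g^\top+\gamma\,\mathbf g\mathbf g^\top\bigr],\qquad\xi\sim N(0,G). \tag{13}
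$$
Passing to the limit requires only continuity of the right side. This follows by coupling different covariances with the same $(u,y)$, because each preactivation is nonzero almost surely. Skipping one step does not affect the equation.

For one run, (13) gives (4). Young's inequality gives $\dot S\succeq-(2/\gamma)S$, so $S\succeq cI$ on $[0,T]$. On $\{S\succ0\}$, the right side of (4) is smooth, by differentiating the Gaussian density of $(u,h)$. Thus $M,S$ are unique and common to all runs. Since $\mathbb E[gz'^\top]=\mathbb E[gz^\top]S^{-1}R$, every limiting overlap solves (5).

Let $\nu$ collect the inner products of $x$ with the tangent and with the fixed rows $W_0,V$. The update coefficients of these rows are linear in $\nu$, with bounded matrices depending on $(u,y,z)$. Regressing $\nu$ on $(u,z)$ turns (13) into a linear equation for their overlaps with $(U,Z)$. It then gives a linear equation for their own Gram matrix. These limits are unique. Lemma 7, applied to $(w_1,v_1)$, shows that $\lambda>0$.

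### C.2 Classification of the solutions

**All units separate.** Take a solution of (5). Let $\Sigma$ be the covariance of $(z,z')$ and $\mathbf g=(g,g')$. Then $\Sigma$ obeys an equation of the form (13), so
$$
\dot\Sigma\succeq-\frac2\gamma\Sigma+\frac\gamma2\,\mathbb E[\mathbf g\mathbf g^\top]. \tag{14}
$$
In particular $\Sigma(t)\succeq c\,\Sigma(0)$. Hence
$$
\operatorname{Cov}\bigl((z_i,z'_j)\bigr)\succeq cI\quad(i\ne j),\qquad\operatorname{Var}(z_j+z'_j)\ge c. \tag{15}
$$
The two copies of a unit have equal norms, so their angle is at least $c\delta_j$. By (14) and the flip estimate in B.2,
$$
\frac{\mathrm d}{\mathrm dt}\delta_j^2\ge-C\delta_j^2+\frac\gamma2\mathbb E(g_j-g'_j)^2\ge-C\delta_j^2+c\delta_j. \tag{16}
$$
Thus a positive $\delta_j$ stays positive.

Suppose $\delta_j>0$ and $\delta_i=0$ throughout an interval. As in B.3, $f-f'$ has a kink along $w_j^\perp$. This hyperplane meets $\{h_i>0\}$, so $f\ne f'$ on an open subset of that halfspace. Since $\ell'$ is strictly increasing, $\mathbb E(g_i-g'_i)^2>0$. This contradicts the first inequality in (16).

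Measure time from the departure, so that $t_0=0$. We have shown that every $\delta_j$ is positive for $t>0$. Dividing (16) by $\delta_j$ and integrating gives
$$
\delta_j(t)\ge ct. \tag{17}
$$

**The singular part of the drift.** We use Price's (1958) formula. Let $(z,z')$ be centered Gaussian, with fixed nondegenerate marginals and cross-covariance $R_s=(1-s)R_0+sR_1$. For Lipschitz $\phi,\psi$,
$$
\mathbb E_{R_1}[\phi(z)\psi(z')]-\mathbb E_{R_0}[\phi(z)\psi(z')]=\int_0^1\sum_{a,b}(R_1-R_0)_{ab}\,\mathbb E_{R_s}[\partial_a\phi(z)\,\partial_b\psi(z')]\,\mathrm ds.
$$
Let $R_0,R_1$ be values of two solutions at the same time, with all $\delta_j>0$ at $R_1$. By convexity, (15) holds along the segment.

Apply the formula given $(u,y)$, after smoothing the masks in $g_i$ and $g'_j$. The factors $b_i,b'_j$ are bounded and Lipschitz. Terms that differentiate at most one mask are bounded, because each preactivation has bounded density. Differentiating both masks requires $(a,b)=(i,j)$. For $i\ne j$ this term is bounded by (15). Removing the smoothing gives
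$$
\Phi(R_1)_{ij}-\Phi(R_0)_{ij}=\mathbf 1_{i=j}(R_1-R_0)_{jj}\int_0^1\Lambda_j(R_s)\,\mathrm ds+O(|R_1-R_0|). \tag{18}
$$
Here $\Lambda_j$ is the density of $(h_j,h'_j)$ at zero, times $\mathbb E[b_jb'_j\mid h_j=h'_j=0]$.

To compute it, put $\bar z=(z_j+z'_j)/2$ and $\omega=(z_j-z'_j)/\delta_j$. These are independent, $\omega$ is standard normal, and $\bar z$ has a bounded density $\varphi$ by (15). With $M_j$ the $j$th row of $M$,
$$
\delta_j\Lambda_j=\frac1{\sqrt{2\pi}}\,\mathbb E_{u,y}\Bigl[\varphi(-M_ju)\,\mathbb E\bigl[b_jb'_j\mid u,y,\ \bar z=-M_ju,\ \omega=0\bigr]\Bigr].
$$
So $|\Lambda_j|\le C/\delta_j$, and the same bound holds with smoothed masks. Since $\delta_j(R_s)\ge\sqrt s\,\delta_j(R_1)$, dominated convergence justifies (18), even when $R_0=S$.

The covariance of $\omega$ with $(z,z')$ is $O(|S-R|/\delta_j)$. If this ratio tends to zero as $t\downarrow0$, the conditioning on $\omega$ disappears and $z'-z\to0$. Dominated convergence in $(u,y)$ then gives
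$$
\Lambda_j(R)=\frac{\kappa_j+o(1)}{\delta_j(R)}. \tag{19}
$$

**The initial slope.** Put $D=S-R$, so that
$$
\dot D=-HD-DH^\top+\gamma\bigl(\Phi(S)-\Phi(R)\bigr).
$$
By (18), $|\dot D|\le C\sqrt{|D|}$. Hence $|D|\le Ct^2$. Together with (17), this makes (19) uniform along $R_s=S-sD$. Since $D_{jj}=\delta_j^2/2$ and $\delta_j(R_s)=\sqrt s\,\delta_j$, equation (18) gives
$$
\delta_j\dot\delta_j=\gamma(\kappa_j+o(1))\,\delta_j+O(t^2).
$$
This proves (6).

**Uniqueness.** We finish with a Nagumo-type argument. Let $e(t)$ be the largest entrywise difference between two solutions with the same departure time. Then $e=O(t^2)$. Along the segment between them, $\delta_j\sim\gamma\kappa_jt$ uniformly, so (19) gives $\gamma\Lambda_j=(1+o(1))/t$. By (18), for almost every small $t>0$,
$$
\dot e\le\Bigl(\frac{1+o(1)}t+C\Bigr)e\le\frac{3e}{2t}.
$$
Thus $e/t^{3/2}$ is nonincreasing, and it tends to zero as $t\downarrow0$. So $e$ vanishes near the departure. Afterwards, (17) bounds every $\Lambda_j$, and Gronwall's inequality gives $e=0$ throughout.

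The transpose of a solution also solves (5). Therefore $R^{t_0}$ is symmetric. Its existence is shown next.

### C.3 Selection of the departure time

With high probability, all preactivations during training are $O(\sqrt{\log d})$. Every nonzero $g_j$ then has modulus at least $d^{-o(1)}$.

Consider a step at which exactly one of $g_j,g'_j$ vanishes. On the event of Lemma 7, taking determinants in (10) shows that the next area is at least $d^{-1/2-o(1)}$. Apply Theorem 1 from the following step. For each fixed $t>0$, the area after a further time $t$ is at least $ct$ with high probability.

A skipped active example is such a step, and the runs agree before it. Every limit in Theorem 3(b) therefore has departure time $t_0$. This proves existence in (a), and uniqueness then proves (b).

For (c), let $k_*$ be the first flip of any unit. Set
$$
\Delta_k=(W'_k-W_k)\mathbf 1\{k\le k_*\},\qquad E_k=(W'_k-W_k-\epsilon V_k)\mathbf 1\{k\le k_*\}.
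$$
When the masks agree,
$$
|g'-g|\le C|\Delta_kx_k|,\qquad|g'-g-J_k\Delta_kx_k|\le C|\Delta_kx_k|^2.
$$
Writing $\chi_k=C\eta(1+\eta|x_k|^2)$, we obtain
$$
|\Delta_{k+1}|^2\le|\Delta_k|^2+\chi_k|\Delta_kx_k|^2,\qquad
|E_{k+1}|^2\le|E_k|^2+\chi_k\bigl(|E_kx_k|^2+|\Delta_kx_k|^4\bigr).
$$
By Gaussian moment bounds, $(1+C\eta)^{-k}(|E_k|^2+|\Delta_k|^4)$ is a nonnegative supermartingale. It starts at $O(\epsilon^4)$. Hence $\max_k|E_k|=O_P(\epsilon^2)$ and $\max_k|\Delta_k|=O_P(\epsilon)$.

Unit $j$ flips with conditional probability $\angle(w_j,w'_j)/\pi$. If two units flip together, then both preactivations have modulus at most $\epsilon^{2/3}$, or else $|\Delta_kx_k|>\epsilon^{2/3}$. Since $S\succeq cI$, this has probability $o(\epsilon)$. Up to $k_*$, the conditional flip probability is therefore $\epsilon(\lambda(\eta k)+o_P(1))$, uniformly in $k$.

Comparison with independent Bernoulli trials shows that $\eta k_*$ has the limiting law (7). Before this time the distance tends to zero. After it, the first two paragraphs of C.3 give separation. In every joint subsequential limit, the departure time thus equals $t_*$. Part (a) identifies the overlap and proves (c). ∎

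### C.4 Proof of Corollary 4

Apply Theorem 1 to each pair among the base run and the two proposals. By Theorem 3(a), all three overlaps converge to the same symmetric matrix $R^0$.

Let $\nu_\perp$ be the part of $\nu$ from C.1 that is independent of $u$. In a subsequential limit, put $K^\pm=\operatorname{Cov}(\nu_\perp,z^\pm)$. These matrices agree at time zero. By (13), each entry of $\dot K^\pm$ is a sum of terms
$$
\mathbb E[\nu_{\perp,a}\,\phi(u,y,z,z^\pm)],
$$
plus terms that do not depend on the sign. Each $\phi$ is a product of masks, bounded Lipschitz functions and at most one Gaussian coordinate.

Smooth the masks and integrate by parts in $\nu_{\perp,a}$. The result is linear in its covariances with $z$ and $z^\pm$. The coefficients are the same for both signs, because $(u,y,z,z^+)$ and $(u,y,z,z^-)$ have the same law. They are bounded uniformly in the smoothing, since only one mask is differentiated in each term.

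Hence $|\dot K^+-\dot K^-|\le C|K^+-K^-|$, and $K^+=K^-$. The same estimate shows that different subsequences give the same limit. The full Gram matrix therefore converges to a limit that is unchanged when the proposals are exchanged.

This gives convergence in law of $(Y_d,\Omega_d)$, and shows that $(Y,\Omega)$ has the law of $(-Y,\Omega)$. By B.3, the two limiting predictors differ. So $Y$ is an average of independent, symmetric variables that are not almost surely zero. ∎

## D Proofs with reused data

### D.1 Proof of Proposition 5

Reveal each example when it is first drawn. Stop if any of the following occurs:

- either weight norm exceeds a large constant;
- fewer than $cd$ examples remain undrawn;
- a drawn input has squared norm outside $[d/2,2d]$;
- the matrix of drawn inputs has operator norm above $C\sqrt d$.

Before stopping, $\mathbb E[x_kx_k^\top\mid\mathcal F_k]\preceq CI$. This suffices for the bound on $|W_k|$ in B.1. Standard Gaussian and occupancy estimates then show that stopping does not occur with high probability. The undrawn examples supply (H2).

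The fourth moment in (H1) may fail. It was used only to control the $\rho_k$ in Lemma 7, which we now do in two stages. We still have $\mathbb E[\rho_k\mid\mathcal F_k]\le C/d$.

Choose $L_1=o(d)$ with $L_1\ge d^{3/4}$ and $L_1\epsilon\to\infty$. By Markov's inequality, $\sum_{k<L_1}\rho_k\le1/2$ with high probability. The argument of A.2 gives $A(L_1)\ge cd^{-1/4}$.

Every update has length $O(d^{-1/2})$, and the least singular value of $(w,w')$ is at least $cA(k)$. Use
$$
|v-sx|^2\ge|v|^2-2|s||x||v|+s^2|x|^2.
$$
It shows that (10) also holds with $\rho_k$ replaced by $Cd^{-1/2}/A(k)$.

Put $\tilde\rho_k=\min(\rho_k,d^{-1/5})$ for $k\ge L_1$. While $\sum\tilde\rho_k\le C_1$, induction gives $A(k)\ge ce^{-2C_1}d^{-1/4}$, and so (10) holds with $\tilde\rho_k$ for large $d$. This sum has bounded compensator and martingale variance $O(d^{-1/5})$. It stays below a large $C_1$ with high probability. Applying A.2 from step $L_1$ gives $A(n)\ge c$, and hence $|W'_n-W_n|\ge c$. ∎

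### D.2 Three tools for full-batch training

Let $X$ be the $n\times d$ input matrix. Its operator norm is at most $C\sqrt n$ with high probability.

**Gaussian conditioning** (Bolthausen, 2014; Bayati and Montanari, 2011). Reveal finitely many products $Xv$ and $X^\top p$, choosing each query from earlier answers and independent randomness. Let $\mathcal V\subset\mathbb R^d$ and $\mathcal U\subset\mathbb R^n$ be the spans of the queries. Given the answers, $X$ has the law of
$$
\bar X+P_{\mathcal U}^\perp\widetilde XP_{\mathcal V}^\perp. \tag{20}
$$
Here $\widetilde X$ is a fresh standard Gaussian matrix, and $\bar X=X-P_{\mathcal U}^\perp XP_{\mathcal V}^\perp$ is known. In particular, $\bar X$ has at most twice the operator norm of $X$.

**Comparison with independent rows.** Suppose $\dim\mathcal U$ is bounded. The diagonal entries of $P_{\mathcal U}$ sum to this dimension. Discard the boundedly many rows whose entry exceeds $1/4$. Split the rest greedily into boundedly many blocks, each with entries summing to at most $1/2$.

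On such a block, the restriction of $P_{\mathcal U}^\perp$ is at most the identity and has determinant at least $1/2$. The corresponding Gaussian density is at most $\sqrt2$ times the standard one. Now let $\Gamma$ have $2m$ columns and independent, identically distributed centered Gaussian rows. On any block, the law of $P_{\mathcal U}^\perp\Gamma$ is at most $2^m$ times the law of $\Gamma$.

**Lemma 8.** *Let $Y$ have one or two columns and at least $cn$ independent, uniformly bounded rows, each with covariance at least $c\delta I$. Let $\mathcal U$ be a deterministic subspace of bounded dimension. If $n\delta\to\infty$, then $Y^\top P_{\mathcal U}^\perp Y\succeq c'n\delta I$ with high probability.*

*Proof.* Put $Y_0=Y-\mathbb EY$. Let $Q$ project onto the span of $\mathcal U$ and the columns of $\mathbb EY$. Then
$$
Y^\top P_{\mathcal U}^\perp Y\succeq Y_0^\top Y_0-Y_0^\top QY_0.
$$
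The last term has expected trace $O(1)$. Normalize the rows of $Y_0$ by $(\mathbb EY_0^\top Y_0)^{-1/2}$. Their squared norms are at most $C/(n\delta)$, so their Gram matrix has mean $I$ and variance $O(1/(n\delta))$. Thus $Y_0^\top Y_0\succeq\frac12\mathbb EY_0^\top Y_0\succeq cn\delta I$ with high probability. ∎

### D.3 Proof of Theorem 6

First reveal $XU^\top$ and the labels. At each step, reveal the preactivations of both runs, and then their gradients. All these are queries as in (20), and their number is bounded. Let $\mathcal V_k,\mathcal U_k$ be the query spans before step $k$, and write $P=P_{\mathcal V_k}^\perp$.

We propagate the following bounds, for a deterministic $\delta\to0$ with $n\delta\to\infty$:
$$
|W|\le C,\qquad|W-W'|\le C\delta,\qquad|Pw_j|\ge c\ \text{ for all }j,\qquad\operatorname{Gram}(Pw_1,Pw'_1)\succeq c\delta^2I. \tag{21}
$$
They are to hold with probability arbitrarily close to one for large $d$, after choosing $c,C$. We show that one step replaces $\delta$ by $\sqrt\delta$.

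By (20), the preactivation rows $(h_i,h'_i)$ have conditional means $(\mu_i,\mu'_i)$ with
$$
\sum_i|\mu_i|^2\le Cn,\qquad\sum_i|\mu_i-\mu'_i|^2\le Cn\delta^2. \tag{22}
$$
On each block from D.2, their law is dominated by $2^m$ times a product law. Under that law, the rows are independent Gaussians with these means and with covariance equal to the Gram matrix of the projected weights. Upper bounds on expectations, and events of high probability, transfer from the product law.

**Upper bound.** Under the product law, regress $h'_{ij}-h_{ij}$ on $h_{ij}$. By (21), the slope and the residual standard deviation are both $O(\delta)$. A flip requires $|h_{ij}|\le|h'_{ij}-h_{ij}|$. For small $\delta$, this implies
$$
|h_{ij}|\le C\bigl(|\mu_i-\mu'_i|+\delta|\mu_i|+\delta|\omega|\bigr),
$$
where $\omega$ is standard normal and independent of $h_{ij}$. The density of $h_{ij}$ is bounded. Summing with (22), the number of flips is $O_P(n\delta)$. This absorbs the discarded rows and any removed example.

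On other rows $|g-g'|\le C|h-h'|$, and $g$ is bounded everywhere. The two $n\times m$ coefficient matrices therefore differ by $O_P(\sqrt{n\delta})$ in Frobenius norm. By (8) and the operator norm bound, the new weights are bounded and differ by $O_P(\sqrt\delta)$.

**Lower bound.** The largest block has at least $cn$ rows. By (22), at least $cn$ of them satisfy $|\mu_i|\le C$ and $|\mu_i-\mu'_i|\le C\delta$. Keep these rows, excluding any removed example.

Under the product law, the pair
$$
\bigl(h_{i1},\ (h'_{i1}-h_{i1})/\delta\bigr)
$$
has bounded mean and bounded covariance. By (21), the covariance has determinant at least $c$. Its density is therefore bounded below on fixed compact sets. Given a value in such a set, all other preactivations are bounded by a constant with probability at least $1/2$.

Let $Y_i=(g_{i1},g'_{i1})$. It follows that $Y_i=0$ with probability at least $c$. Each of the forms $(b,0)$ and $(0,b)$, with $|b|\ge c$, occurs with probability at least $c\delta$. By Cauchy–Schwarz, for any $v\in\mathbb R^2$,
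$$
\operatorname{Var}(v\cdot Y_i)\ge\mathbb P(Y_i=0)\,\mathbb E(v\cdot Y_i)^2\ge c\delta|v|^2.
$$
Apply Lemma 8 to the retained rows and the restriction of $\mathcal U_k$. Restricting coordinates can only decrease the distance to a subspace. Hence the full $n\times2$ matrix $Y$ satisfies
$$
Y^\top P_{\mathcal U_k}^\perp Y\succeq cn\delta I \tag{23}
$$
with high probability.

Now condition on the preactivations and use (20) again. After projection orthogonally to $\mathcal V_{k+1}$, the two new weights of the first unit equal two known vectors minus the columns of
$$
\frac\eta n\,P_{\mathcal V_{k+1}}^\perp\widetilde X^\top P_{\mathcal U_k}^\perp Y.
$$
Project away the two known vectors as well. There remain $d-O(1)$ independent Gaussian rows with covariance $(\eta/n)^2Y^\top P_{\mathcal U_k}^\perp Y$. With high probability, the new projected Gram matrix is therefore at least
$$
\frac{\eta^2d}{2n^2}\,Y^\top P_{\mathcal U_k}^\perp Y\succeq c\delta I. \tag{24}
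$$
This is the last bound in (21), with $\sqrt\delta$ in place of $\delta$.

For the third bound, repeat the argument with the single column $Y_i=g_{ij}$. On rows with bounded mean, it vanishes with probability at least $c$ and has modulus at least $c$ with probability at least $c$. Lemma 8 applies with $\delta=1$. This completes the induction step.

**Starting the induction.** In (a), the assumptions on $W_0,V$ give (21) at step zero with $\delta=\epsilon$.

In (b), relabel so that the removed example activates the first unit. At step zero the weights agree, $\mathcal U_0=\{0\}$, and the rows are independent. The two columns of $Y$ are $p+be_1$ and $p$, where $p_1=0$. With probability arbitrarily close to one, $|b|\ge c$ and $|p|^2\ge cn$. Thus $Y^\top Y\succeq cI$, and the left side of (24) is at least $cI/d$. The new weights differ by at most $C|x_1|/n=O_P(d^{-1/2})$. The single-column argument is unchanged. So (21) holds at step one with $\delta=d^{-1/2}$.

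In both cases, (21) bounds $|W_N-W'_N|$ above and below by constant multiples of the stated power. Finally, each AD step has operator norm at most $1+C\eta\|X\|_{\mathrm{op}}^2/n=O_P(1)$. The derivative with respect to one example's weight adds a term of size $O_P(d^{-1/2})$ at each step. This proves the AD bounds. ∎
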